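\documentclass[11pt]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\nmi}[1]{\Vert #1 \Vert_\infty}

\begin{document}

\title{A Short Proof of the Convergence of\\
Block Asynchronous Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block Asynchronous Stochastic Approximation (BASA) seeks a fixed point from
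noisy measurements, changing an arbitrary subset of the coordinates at each
step. The main theorem of Karandikar and Vidyasagar on BASA states that, for
an $\ell_\infty$-contraction with finite memory, the iterates are bounded and
converge almost surely. The noise may be biased, and may grow with time and
with the largest past iterate. We give a one-page proof. Its only external
ingredient is the convergence of $L^2$-bounded martingales. A scalar
inequality shows that the error, divided by the running maximum of the
iterates, tends to zero, and this gives boundedness and convergence together.
The same inequality yields the sharp exponent in the rate of convergence, for
local and global clocks alike, and thereby corrects the rates stated earlier.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background}

Stochastic Approximation (SA), which goes back to \cite{RM}, solves an equation
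by taking small steps along noisy measurements. In Reinforcement Learning the
equation often asks for the fixed point of an $\ell_\infty$-contraction, and a
measurement reveals only some of the coordinates. Convergence in this
asynchronous setting was proved in \cite{Tsi,JJS}. Karandikar and Vidyasagar
\cite{KV} treat a version, called \textbf{Block Asynchronous SA (BASA)}, in
which the map has memory and the noise has a bias and an unbounded variance.

The main difficulty is that the size of the noise depends on the iterates,
which are not known in advance to be bounded. The usual remedy is to prove
boundedness first and convergence afterwards. We show that one short argument
gives both.

\subsection{Problem Formulation}\label{ssec:form}

We keep the notation and the labels of \cite{KV}. Let $[d]=\{1,\dots,d\}$. For
a sequence in $\R^d$, write $\bth_s^t=(\bth_s,\dots,\bth_t)$ and
$\nmi{\bth_s^t}=\max_{s\le k\le t}\nmi{\bth_k}$. The BASA iteration
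is\footnote{The first display of the iteration in \cite[Section 4.2]{KV} omits
the term $-\alpha_{t,i}\theta_{t,i}$. The proofs there use \eqref{eq:basa}.}
\begin{equation}\label{eq:basa}
\theta_{t+1,i}=(1-\alpha_{t,i})\theta_{t,i}
+\alpha_{t,i}(\eta_{t,i}+\xi_{t+1,i}),\qquad i\in[d],\ t\ge0,
\end{equation}
where $\bet_t=\h(t,\bth_0^t)$ is the quantity being measured, $\bxi_{t+1}$ is
the error, and $\alpha_{t,i}\in[0,1]$ is a random step size. A coordinate with
$\alpha_{t,i}=0$ is left unchanged. Let $\{\F_t\}$ be a filtration such that
$\bth_t$, $\alpha_{t,i}$ and $\bxi_t$ are $\F_t$-measurable. Put
$E_t(X)=E(X|\F_t)$ and $CV_t(X)=E_t(\Vert X-E_t(X)\Vert_2^2)$. Assumptions on
random variables are meant to hold almost surely.

\medskip\noindent\textbf{Error Vector:}
There are constants $\mu_t,M_t\ge0$ such that, for all $t$,
\begin{enumerate}
\item[(N1)] $\Vert E_t(\bxi_{t+1})\Vert_2\le\mu_t(1+\nmi{\bth_0^t})$;
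\item[(N2)] $CV_t(\bxi_{t+1})\le M_t^2(1+\nmi{\bth_0^t}^2)$.
\end{enumerate}
The constant factors in \cite{KV} have been absorbed into $\mu_t$ and $M_t$.

\medskip\noindent\textbf{Step Size Sequences:}
For each $i\in[d]$,
\begin{enumerate}
\item[(S1)] $\sum_t\mu_t\alpha_{t,i}<\infty$ and
$\sum_tM_t^2\alpha_{t,i}^2<\infty$;
\item[(S2)] $\sum_t\alpha_{t,i}=\infty$.
\end{enumerate}
The further condition $\sum_t\alpha_{t,i}^2<\infty$ of \cite{KV} is not needed.

\medskip\noindent\textbf{Measurement Function:}
There are an integer $\Delta\ge1$, a constant $\gamma\in(0,1)$ and a vector
$\bpi^*\in\R^d$ such that
\begin{enumerate}
\item[(F1)] $\nmi{\h(t,\bpsi_0^t)-\h(t,\bphi_0^t)}\le
\gamma\nmi{\bpsi_{t-\Delta+1}^t-\bphi_{t-\Delta+1}^t}$ for all $t\ge\Delta$ and
all sequences $\bpsi,\bphi$;
\item[(F2)] $e_t:=\nmi{\h(t,(\bpi^*,\dots,\bpi^*))-\bpi^*}\to0$ as
$t\to\infty$.
\end{enumerate}
In \cite{KV}, the limit $\bpi^*$ is defined through a stronger form of (F2), in
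which $e_t$ decays geometrically, and this is listed as a consequence of (F1).
When $\h$ is a fixed contraction of $\R^d$, evaluated with or without delays,
(F2) is indeed automatic, with $e_t=0$. For a general time-varying map it has
to be read as a hypothesis: $h(t,\cdot)\equiv t$ satisfies (F1), and its
noise-free iterates tend to infinity.

\subsection{Contributions of the Paper}

Theorem \ref{thm:main} states that, under these assumptions, $\{\bth_t\}$ is
bounded and converges to $\bpi^*$ almost surely. It contains both
\cite[Theorem 4.5]{KV} and \cite[Theorem 4.10]{KV}. Our contribution is the
proof, which rests on two observations about
\begin{equation}\label{eq:Lambda}
\Lambda_t:=1+\nmi{\bth_0^t}.
\end{equation}
\begin{enumerate}
\item Each coordinate of the error can be compared with a moving bound
$c_t\Lambda_t$, where $\{c_t\}$ is a convergent sequence chosen to cancel the
noise exactly. An increase in $\Lambda_t$ only raises this bound, so the
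increments of $\Lambda_t$ never have to be estimated.
\item The ratio $\nmi{\bth_t-\bpi^*}/\Lambda_t$ is bounded by construction.
The contraction can therefore be applied to its upper limit before anything is
known about the iterates.
\end{enumerate}
The proof needs no auxiliary noise recursions, summation by parts, rescaled or
restarted processes, or induction over shrinking neighborhoods. It uses neither
a Lyapunov function nor the Robbins--Siegmund theorem.

The rate statements \cite[Theorems 4.11 and 4.12]{KV} are not true for all the
parameters allowed there. Theorem \ref{thm:rate} and Example \ref{ex:sharp}
identify the correct exponent.

\subsection{Scope and Organization of the Paper}

Section \ref{sec:known} reviews earlier proofs and recalls a fact about
martingales. Sections \ref{ssec:scalar} and \ref{ssec:main} prove the main
theorem. Section \ref{ssec:rates}, on rates, is a supplement on which the main
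theorem does not depend. Section \ref{sec:conc} lists some further questions.

\section{Earlier Results}\label{sec:known}

\subsection{Historical Review}

In \cite{Tsi}, the noise is divided by a piecewise constant version of the
running maximum. Averages of the rescaled noise, restarted at late times, are
shown to be uniformly small, and boundedness follows by contradiction. A second
argument then confines the iterates to a shrinking sequence of boxes. The proof
in \cite{JJS} compares the iteration with one that is kept bounded by repeated
rescaling. The ODE method also gives boundedness \cite{BM,YWS}, under
additional conditions on the step sizes and the update frequencies.

The boundedness proof in \cite{KV} divides the noise by the running maximum
itself, and we take this normalization from \cite{Tsi,KV}. That proof uses a
convergence theorem from \cite{KV2}, which is based on \cite{RS}, followed by
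four lemmas, a three-term expansion of the iterates and an induction. The
subsequent proof of convergence uses a geometric bound on
$\nmi{\bet_t-\bpi^*}$, which need not hold along noisy iterates. For
$\eta_t=\theta_t/2$ it would force $\alpha_t\xi_{t+1}$ to decay geometrically,
and this fails for $\alpha_t=1/(t+2)$ and independent random signs $\xi_t$.

The closest argument to ours is that of Karandikar and Rao
\cite[Theorem 5]{KR}, for synchronous SA without memory in a Banach space. They
assume that the normalized noise series converges and then argue
deterministically. Two summations by parts and an induction give boundedness,
after which an inequality of the form $L\le\gamma L$ gives convergence. We
borrow both their separation of the probabilistic part and this final
inequality. The single estimate \eqref{eq:key} replaces the summations by
parts, and working with the ratio removes the induction.

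Deterministic lemmas driven by a convergent noise series appear already in
\cite{DS}. For $\Lambda_t\equiv1$ and $v_t\to0$, Lemma \ref{lem:key} below is a
known extension of Kronecker's lemma; compare \cite[Lemma 10]{KRV}. Cancelling
noise with the tail of a series is also an old device, familiar from the
perturbed state method in \cite{KY}.

Other elementary treatments address narrower settings. The proof in \cite{RA} is
specific to $Q$-learning. The argument in the survey \cite{Bel} assumes noise
with bounded conditional second moments. Chandak \cite{Cha} allows noise that
grows with the current iterate and obtains finite-time bounds, for unbiased
noise and one deterministic step size shared by all coordinates.

\subsection{A Convergence Theorem for Martingales}

We use without proof only that a martingale bounded in $L^2$ converges almost
surely \cite[Section 12.1]{Wil}. Its standard localized form is as follows.

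\begin{lemma}\label{lem:mart}
Suppose $Y_{t+1}$ is real and $\F_{t+1}$-measurable, $E_t(Y_{t+1})=0$, and
$\sum_tE_t(Y_{t+1}^2)<\infty$ almost surely. Then $\sum_tY_{t+1}$ converges
almost surely.
\end{lemma}

\begin{proof}
The sum $V_t=\sum_{s\le t}E_s(Y_{s+1}^2)$ is $\F_t$-measurable. For each
integer $k\ge1$, the partial sums of $\sum_tY_{t+1}I_{\{V_t\le k\}}$ form a
martingale with second moments at most $k$, so they converge almost surely. On
almost every path, some $k$ makes all the indicators equal to one.
\end{proof}

\section{Block Asynchronous Stochastic Approximation}\label{sec:basa}

\subsection{Intermittent Updating: A Scalar Lemma}\label{ssec:scalar}

We first consider one coordinate along one sample path. The lemma is
deterministic, and steps of size zero need no special treatment.

\begin{lemma}\label{lem:key}
Suppose real sequences satisfy
\begin{equation}\label{eq:scalar}
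x_{t+1}=(1-a_t)x_t+a_tv_t+n_t,\qquad a_t\in[0,1],\quad\sum_ta_t=\infty.
\end{equation}
Let $\{\Lambda_t\}$ be any positive nondecreasing sequence such that
$\sum_tn_t/\Lambda_t$ converges. Then
\[
\limsup_{t\to\infty}\frac{|x_t|}{\Lambda_t}\le
\limsup_{t\to\infty}\frac{|v_t|}{\Lambda_t}.
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Let $c$ be any larger number, and
put $c_t=c-\sum_{s\ge t}n_s/\Lambda_s$. Then $c_t\to c$ and
$c_{t+1}\Lambda_t=c_t\Lambda_t+n_t$. Choose $T$ such that
$|v_t|\le c_t\Lambda_t$, and in particular $c_t\ge0$, for all $t\ge T$. For
these $t$,
\begin{equation}\label{eq:key}
\begin{split}
x_{t+1}-c_{t+1}\Lambda_{t+1}&\le x_{t+1}-c_{t+1}\Lambda_t\\
&=(1-a_t)x_t+a_tv_t-c_t\Lambda_t\\
&\le(1-a_t)(x_t-c_t\Lambda_t).
\end{split}
\end{equation}
Since $\prod_{t\ge T}(1-a_t)=0$, we get $\limsup_t(x_t-c_t\Lambda_t)\le0$.
Dividing by $\Lambda_t\ge\Lambda_0>0$ gives $\limsup_tx_t/\Lambda_t\le c$. The
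same holds for $-x_t$, on changing the signs of $x_t$, $v_t$ and $n_t$.
\end{proof}

\subsection{Boundedness and Convergence of Iterations}\label{ssec:main}

\begin{theorem}\label{thm:main}
Let $\{\bth_t\}$ be given by \eqref{eq:basa}, and assume (N1), (N2), (S1),
(S2), (F1) and (F2). Then, almost surely, $\sup_t\nmi{\bth_t}<\infty$ and
$\bth_t\to\bpi^*$.
\end{theorem}

\begin{proof}
Let $\Lambda_t$ be as in \eqref{eq:Lambda}. It is $\F_t$-measurable,
nondecreasing and at least one.

\textit{Step 1: The noise.} By (N1) and (N2), the $t$-th term of the series
\begin{equation}\label{eq:series}
\sum_t\alpha_{t,i}\,\xi_{t+1,i}/\Lambda_t
\end{equation}
has conditional mean at most $\mu_t\alpha_{t,i}$ in absolute value, and
conditional variance at most $M_t^2\alpha_{t,i}^2$. Both bounds are summable by
(S1). Applying Lemma \ref{lem:mart} to the centered terms shows that
\eqref{eq:series} converges almost surely. Fix a sample path on which it
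converges and (S2) holds, for every $i$.

\textit{Step 2: The relative error.} Put
\[
u_t=\nmi{\bth_t-\bpi^*}/\Lambda_t,\qquad
L=\limsup_{t\to\infty}u_t\le1+\nmi{\bpi^*}.
\]
By (F1) and the monotonicity of $\Lambda_t$, for $t\ge\Delta$,
\[
\nmi{\bet_t-\bpi^*}/\Lambda_t\le\gamma\max_{t-\Delta<s\le t}u_s+e_t.
\]
By (F2), the right side has upper limit $\gamma L$. Apply Lemma \ref{lem:key}
with
\[
x_t=\theta_{t,i}-\pi_i^*,\quad a_t=\alpha_{t,i},\quad
v_t=\eta_{t,i}-\pi_i^*,\quad n_t=\alpha_{t,i}\xi_{t+1,i},
\]
and take the maximum over $i\in[d]$. This gives $L\le\gamma L$, so $u_t\to0$.

\textit{Step 3: The error.} Choose $T$ such that $u_s\le1/2$ for $s>T$. Then
$\nmi{\bth_s}\le\nmi{\bpi^*}+\Lambda_t/2$ whenever $T<s\le t$, and hence
\[
\Lambda_t\le\Lambda_T+\nmi{\bpi^*}+\Lambda_t/2 .
\]
Thus $\{\Lambda_t\}$ is bounded, and $\nmi{\bth_t-\bpi^*}=u_t\Lambda_t\to0$.
\end{proof}

The argument covers two further cases.

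\medskip\noindent\textbf{Unbounded Delays:}
Step 2 needs only that
\[
\nmi{\bet_t-\bpi^*}\le\gamma\max_{\tau_t\le s\le t}\nmi{\bth_s-\bpi^*}+e_t
\]
for some $\tau_t\to\infty$ and $e_t\to0$, both of which may be random. Weighted
$\ell_\infty$-norms are handled by rescaling the coordinates. The proof
therefore also gives the pseudo-contraction theorem \cite[Theorem 3]{Tsi}.

\medskip\noindent\textbf{Boundedness Without a Fixed Point:}
The boundedness proof in \cite{KV} uses only the growth condition
$\nmi{\bet_t}\le\rho\max\{K,\nmi{\bth_0^t}\}$ with $\rho<1$, called (F3) there.
This suffices here as well. If $\Lambda_t\to\infty$, then Step 1 and Lemma
\ref{lem:key} give $\limsup_t\nmi{\bth_t}/\Lambda_t\le\rho$. This is
impossible, because $\nmi{\bth_t}=\Lambda_t-1$ whenever
$\Lambda_t>\Lambda_{t-1}$.

\subsection{Rates of Convergence}\label{ssec:rates}

Let the $\F_t$-measurable variable $\kappa_{t,i}\in\{0,1\}$ indicate whether
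coordinate $i$ is updated at time $t$, and let
$\nu_{t,i}=\sum_{s\le t}\kappa_{s,i}$. Fix constants $\beta_t\in(0,1)$. In the
terminology of \cite{Bor,KV}, a \textbf{global clock} uses
$\alpha_{t,i}=\kappa_{t,i}\beta_t$, and a \textbf{local clock} uses
$\alpha_{t,i}=\kappa_{t,i}\beta_{\nu_{t,i}}$. We assume that
\begin{enumerate}
\item[(U2)] $\nu_{t,i}/t\to r_i>0$ for each $i\in[d]$, where $r_i$ may be
random.
\end{enumerate}
This holds for Bernoulli updating and for irreducible Markovian updating.
Implied constants below may depend on the sample path. As in \cite{LY,KV2}, we
obtain a rate by multiplying the error by a growing weight.

\begin{theorem}\label{thm:rate}
Assume (N1), (N2), (F1), (F2) and (U2), with either clock. Suppose that
\[
\beta_t=O(t^{-(1-\phi)}),\quad\beta_t=\Omega(t^{-(1-C)}),\quad
\mu_t+e_t=O(t^{-\epsilon}),\quad M_t=O(t^\delta),
\]
where $\delta\ge0$ and $0<C\le\phi<\min\{1/2-\delta,\epsilon\}$. Then
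$\nmi{\bth_t-\bpi^*}=o(t^{-\lambda})$ almost surely whenever
\begin{equation}\label{eq:rate}
0<\lambda<\min\{1/2-\delta-\phi,\ \epsilon\}.
\end{equation}
\end{theorem}

\begin{proof}
For either clock, (U2) shows that $\alpha_{t,i}=O(t^{-(1-\phi)})$, and that
$\nu_{t,i}\alpha_{t,i}\to\infty$ along the update times of coordinate $i$. The
first fact gives (S1). The second gives (S2), since the $k$-th nonzero step
eventually exceeds $1/k$. By Theorem \ref{thm:main}, $\{\Lambda_t\}$ is
bounded. We now repeat the proof of that theorem with
\[
\Gamma_t=1+\max_{s\le t}s^\lambda\nmi{\bth_s-\bpi^*},\qquad
L=\limsup_{t\to\infty}t^\lambda\nmi{\bth_t-\bpi^*}/\Gamma_t\le1 .
\]
Fix $i$, and put $q_0=1$ and $q_{t+1}=(1+\nu_{t,i})^\lambda$. Then $q_{t+1}$ is
$\F_t$-measurable and $q_t/t^\lambda\to r_i^\lambda$. Write
$b_t=E_t(\xi_{t+1,i})$, and define
\[
x_t=q_t(\theta_{t,i}-\pi_i^*),\quad
a_t=1-(1-\alpha_{t,i})\frac{q_{t+1}}{q_t},\quad
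n_t=\alpha_{t,i}q_{t+1}(\xi_{t+1,i}-b_t).
\]
If there is no update at time $t$, then $a_t=n_t=0$ and $x_{t+1}=x_t$. Along
the update times,
$q_{t+1}/q_t=(1+1/\nu_{t,i})^\lambda=1+o(\alpha_{t,i})$, so that
$a_t/\alpha_{t,i}\to1$. Hence \eqref{eq:scalar} holds from some time onward,
with
\[
v_t=(\alpha_{t,i}/a_t)\,q_{t+1}(\eta_{t,i}-\pi_i^*+b_t)
\]
at update times and $v_t=0$ otherwise.

The variable $n_t/\Gamma_t$ has conditional mean zero and conditional variance
at most
\[
\alpha_{t,i}^2q_{t+1}^2M_t^2\Lambda_t^2=O(t^{-2+2(\phi+\lambda+\delta)}),
\]
which is summable by \eqref{eq:rate}. So $\sum_tn_t/\Gamma_t$ converges almost
surely by Lemma \ref{lem:mart}. Next, $t^\lambda(e_t+|b_t|)\to0$ because
$\lambda<\epsilon$, and $(t/s)^\lambda\to1$ uniformly over $t-\Delta<s\le t$.
Thus (F1) gives $\limsup_t|v_t|/\Gamma_t\le r_i^\lambda\gamma L$. By Lemma
\ref{lem:key},
\[
r_i^\lambda\limsup_{t\to\infty}t^\lambda|\theta_{t,i}-\pi_i^*|/\Gamma_t
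\le r_i^\lambda\gamma L .
\]
Cancelling $r_i^\lambda$ and maximizing over $i$ gives $L=0$. As in Step 3,
there is a $T$ such that $\Gamma_t\le\Gamma_T+\Gamma_t/2$ for all $t$. So
$\{\Gamma_t\}$ is bounded, and $t^\lambda\nmi{\bth_t-\bpi^*}\to0$.
\end{proof}

For unbiased noise with $\delta=0$ and $e_t=0$, the threshold for the
\textit{squared} error is $1-2\phi$. This matches the results of
\cite{KV2,LXZ} in their respective settings. Neither term in \eqref{eq:rate}
can be improved.

\begin{example}\label{ex:sharp}
Let $d=1$, $h\equiv0$ and $\theta_0=1$. Update at every step, with
$\alpha_t=(t+2)^{-(1-\phi)}$. The two clocks then differ only by a shift of the
index.

First let the errors be independent, with $\xi_{t+1}=\pm(t+2)^{1/2+\delta}$
with probability $1/(2(t+2))$ each, and $\xi_{t+1}=0$ otherwise. We may take
$\mu_t=0$ and $M_t=(t+2)^\delta$. By the second Borel--Cantelli lemma, almost
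surely $\xi_{t+1}\ne0$ infinitely often. At those times,
\[
|\theta_{t+1}|+|\theta_t|\ge\alpha_t|\xi_{t+1}|=(t+2)^{-(1/2-\delta-\phi)}.
\]
So the conclusion of Theorem \ref{thm:rate} fails for
$\lambda=1/2-\delta-\phi$.

Next let $\xi_{t+1}=\mu_t=(t+1)^{-\epsilon}$. By induction
$\theta_t\ge(t+1)^{-\epsilon}$, so the conclusion fails for $\lambda=\epsilon$.
\end{example}

The ranges stated in \cite[Theorems 4.11 and 4.12]{KV} are
$\lambda<\epsilon-\phi$ in general, and $\lambda<1$ for unbiased noise. If
$\epsilon\le1/2-\delta$, the first follows from Theorem \ref{thm:rate}, without
the monotonicity assumptions on $\mu_t$ or $\beta_t$ made there. Example
\ref{ex:sharp} shows that the first range is too large if
$\epsilon>1/2-\delta$, and that the second is too large as well.

\section{Conclusions and Problems for Future Research}\label{sec:conc}

Boundedness, convergence and the sharp rate exponent for BASA all follow from
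the inequality \eqref{eq:key} and martingale convergence. In Theorem
\ref{thm:main}, probability enters only through the convergence of the series
\eqref{eq:series}. It would be useful to know how generally this series
converges under Markovian noise. Another question concerns step sizes of order
$1/t$. Theorem \ref{thm:main} allows them, but Theorem \ref{thm:rate} does not,
because $a_t/\alpha_{t,i}$ no longer tends to one. There the best exponent
should depend on $\gamma$ and on the choice of clock.

\end{document}
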